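# Structured Learning with Relaxed Inference: The Limits of Richer Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed inference can make a separable structured prediction problem inseparable. A natural remedy is to enrich the features, and on small examples it works. We determine, up to polynomials, how much it can achieve in the worst case. For any set $Y$ of binary structures, consider predicting one of polynomially many candidates together with a structure from $Y$. We give a family of such problems, all separable with inverse-polynomial margin. Suppose that one joint feature map of dimension $D$, or one kernel with margin $1/D$, makes the whole family algorithmically separable under linear or semidefinite relaxations of size $s$. We prove that the convex hull of $Y$ then has an accurate relaxation of the same type, of size polynomial in $s$, $D$ and the problem size. Features and relaxations may depend arbitrarily on the input, but not on the target weights or on latent variables. A converse holds if the integrality gap need only be smaller than the margin. It follows that $sD$ must be exponential in a power of the problem size for semidefinite relaxations of binary pairwise Markov random fields. The same holds for linear relaxations of a matching task whose exact inference is polynomial. No complexity assumption is used.

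## 1 Introduction

When exact inference is too expensive, structured predictors are often trained and run with a convex relaxation [3, 4, 5]. Kulesza and Pereira [1] identified both the benefit and the cost of doing so. If some weight vector makes linear programming (LP) relaxed inference label the data correctly, a condition they call *algorithmic separability*, then the structured perceptron [2] keeps its mistake bound. But the condition can fail on data that exact inference separates with room to spare. They left the relationship between the two kinds of separability as a question for further study.

Their counterexample fixes the features, and one extra feature repairs it. This suggests that the cost of relaxation might be avoidable. A model designer can add higher-order features, use a kernel, or write a different integer program. The learned scores need not resemble the original ones, since they only have to select the same labeling. Lower bounds on the size of relaxations [9, 19, 22] leave this possibility open, because they require the scores to be preserved.

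We show that, in the worst case, all of this freedom gains at most a polynomial. For every structure set $Y$ we define a family of separable problems whose outputs consist of a candidate index and an element of $Y$. From any features and relaxations that separate the family, we extract an ordinary relaxation of the convex hull of $Y$. The reason is that a model of low dimension or large margin which always selects the right labeling must, after averaging, reproduce the original score differences up to scale.

We then derive unconditional lower bounds for LP and semidefinite programming (SDP) relaxations. One of them concerns a task that the perceptron learns in polynomial time with exact inference, so the loss of expressivity is not a consequence of intractability. All results concern fitting every example correctly, with features fixed before the target is known.

## 2 Setting

Fix finite sets of inputs $x$ and labelings $a$. A *problem* $h$ assigns a correct labeling $h(x)$ to some of the inputs, and a *family* is a collection of problems $h_w$.

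A *relaxed model* consists of a joint feature map $\Phi(x,a)$ into a Euclidean space and, for each $x$, a compact convex set $Q_x$ containing every $\Phi(x,a)$. Given weights $v$, relaxed inference computes

$$\arg\max_{z\in Q_x}\ v\cdot z .$$

Neither $\Phi$ nor $Q_x$ needs to be efficiently computable. Kernels are included because the sets are finite. So is the framework of [1, Section 5]: encode labelings by any integer program, take any features linear in its variables, and let $Q_x$ be the image of the relaxed polytope.

A convex set has *LP size* at most $s\ge1$ if it is an affine image of an affine slice of $\mathbb R^s_+$. A polytope with $s$ inequalities is an example. *SDP size* uses the cone of $s\times s$ positive semidefinite matrices instead. A model has size $s$ if every $Q_x$ has size at most $s$.

The *rank* of a nonnegative matrix will mean the least $s$ for which its entries can be written as $\langle A_{\rm row},B_{\rm column}\rangle$ with both factors in the cone. This is nonnegative rank for LPs and psd rank for SDPs. Our arguments apply to either type. Rank is subadditive and does not increase when columns are scaled by nonnegative numbers. Psd rank is at most nonnegative rank. We use one direction of the factorization theorem, which follows from conic duality on the smallest face containing the slice.

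**Claim 1** ([8, 9, 10, 11]). *If $Q$ has size $s$, the points $z_y$ lie in $Q$, and the affine functions $\sigma$ are nonnegative on $Q$, then the matrix with entries $\sigma(z_y)$ has rank at most $s+1$.*

For nonempty $Y\subseteq\{0,1\}^n$, call a compact convex set $K\supseteq Y$ *$r$-accurate* if

$$\max_{z\in K}c\cdot z\le\max_{y\in Y}c\cdot y+1/r\qquad\text{for all }c\in\{-r,\dots,r\}^n .$$

Let $\mathrm{xc}_r(Y)$ be the least size of such a set. This quantity involves no features and no learning.

## 3 Algorithmic separability with arbitrary features

**Definition 1.** *Weights $v$ **algorithmically separate** $h$ if, on each labeled input $x$, the point $\Phi(x,h(x))$ is optimal in $Q_x$ and outscores every other labeling. They **nearly separate** $h$ if, for all labeled $x$ and all $b\ne h(x)$,*

$$\max_{z\in Q_x}v\cdot z-v\cdot\Phi(x,h(x))\ <\ v\cdot\Phi(x,h(x))-v\cdot\Phi(x,b). \tag{1}$$

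*A model (nearly) separates a family if each problem has such weights.*

Condition (1) says that the integrality gap is smaller than the margin. It is implied by algorithmic separation, and it implies that $h(x)$ outscores every other labeling. We prove our lower bounds under this weaker condition.

**Definition 2.** *A model that nearly separates a family is **$D$-bounded**, for $D\ge1$, if either its feature space has dimension at most $D$, or $\|\Phi\|\le1$ and the weights can be taken to be unit vectors for which the right side of (1) is at least $1/D$.*

The second case covers the perceptron bound of [1, Theorem 1]. If its hypotheses hold across a family with radius $R$ and margin $\gamma$, then the model is $(R/\gamma)$-bounded after translation and scaling.

### 3.1 What features can repair

The triangle of [1, Section 3] has edge inputs that are permutations of $(4,3,3)$. Its relaxation amounts to maximizing a weighted sum of three nonnegative variables, any two of which sum to at most 1. No rescaling of the three inputs separates the data. With a constant feature, however, we can subtract $5/2$ from each. The objective becomes

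$$\tfrac32z_1+\tfrac12z_2+\tfrac12z_3=\tfrac12(z_1+z_2)+\tfrac12(z_1+z_3)+\tfrac12z_1,$$

whose only maximizer is the correct point $(1,0,0)$.

In fact, any single problem with binary labelings is separated by one feature, the negated Hamming distance to $h(x)$, with the cube as relaxation. One such feature per problem separates any family. The meaningful question is therefore whether a *bounded* model can serve a *large* family.

### 3.2 A family of separable problems

Fix $Y\subseteq\{0,1\}^n$, an element $y_0\in Y$, and an integer $r\ge n$. Set

$$\kappa=r^8,\qquad m=\kappa^{54},\qquad T=2\kappa^9,\qquad q=\kappa^{1000},\qquad N=m(n+1).$$

We make no attempt to optimize exponents. A labeling $a=(j,y)$ selects one of $m$ *slots* and a structure $y\in Y$. We identify it with the vector in $\{0,1\}^N$ that has $(1,y)$ in block $j$ and zeros elsewhere. Write $b_j=(j,y_0)$. A labeling *wins* at potentials $\theta\in\mathbb Z^N$ if it is the unique maximizer of $\theta\cdot a$.

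An input consists of vectors $x_{ol}\in\{\pm1\}^q$, for $o\le N$ and $l\le2T$. A target $w$ consists of signed standard basis vectors $w_{ol}\in\mathbb R^q$. Together they give potentials

$$\theta_o(x,w)=\frac T2\big(2(b_1)_o-1\big)+\frac12\sum_{l=1}^{2T}w_{ol}\cdot x_{ol}. \tag{2}$$

Let $h_w(x)$ be the winner at $\theta(x,w)$ when there is one, and let $\mathcal F_r(Y)=\{h_w\}$. This is a linear model with $2TNq+1$ features, which we call the *original* features. Scores are integers, so exact inference separates every problem with normalized margin $r^{-O(1)}$.

## 4 Insufficiency of richer features

**Theorem 1.** *There are absolute constants $r_0$ and $C$ such that the following hold for every nonempty $Y\subseteq\{0,1\}^n$ and every integer $r\ge\max(n,r_0)$, for LP size and for SDP size.*

*(a) If a $D$-bounded model of size $s$ nearly separates $\mathcal F_r(Y)$, then $\mathrm{xc}_r(Y)\le(rsD)^C$.*

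*(b) The original features nearly separate $\mathcal F_r(Y)$ with relaxations of size $r^C\,\mathrm{xc}_{r^C}(Y)$.*

**Corollary 1.** *For any sequence of structure sets $Y_n\subseteq\{0,1\}^n$ and either type of relaxation, the following are equivalent. Each bound is required uniformly in $n$ and $r\ge\max(n,r_0)$.*

1. *Some $r^{O(1)}$-bounded model of size $r^{O(1)}$ nearly separates $\mathcal F_r(Y_n)$.*
2. *Some model of size $r^{O(1)}$ with the original features does so.*
3. *$\mathrm{xc}_r(Y_n)\le r^{O(1)}$.*

The third condition is an additive version of the fully polynomial relaxation schemes of [12].

*Proof of Theorem 1(b).* Take an $r^C$-accurate $K$, where $r^C\ge2T$, and place a copy of $\{1\}\times K$ in each slot. By the usual homogenization [29], the convex hull of these copies has size at most $m(\mathrm{size}(K)+1)$. Let $Q_x$ be its image in feature space. All potentials have magnitude below $2T$, so the left side of (1) is less than 1. The right side is at least 1. □

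The rest of this section proves (a). Throughout, $r$ is sufficiently large and implied constants are absolute. Let $k$ be the least positive integer with $s,D\le\kappa^k$. It suffices to show that $\mathrm{xc}_r(Y)\le\kappa^{O(k)}$. Since $\mathrm{conv}(Y)$ has size at most $2^n$, we may assume $k\le r$. Set

$$L=\kappa^6,\quad J=4L+2,\quad\delta=\kappa^{-26},\quad\Delta=\kappa^{-19},\quad\Gamma=\kappa^{92k},\quad\eta=\kappa^{-400k},\quad\eta_0=\kappa^{-500k}.$$

Note that $J\delta\le\Delta$ and $\eta_0=q^{-k/2}$.

### 4.1 Averaged scores

Let $\psi(w)$ be a unit vector that nearly separates $h_w$. Lemmas 1–4 hold for any choice of these vectors. The potentials (2) range over a box $\Theta$, a translate of $\{-T,\dots,T\}^N$ that contains all integer vectors with entries of magnitude at most $\kappa^9$. For uniformly random $x$ and $w$, the bits $u_{ol}=w_{ol}\cdot x_{ol}$ are uniform and independent of $x$. Define

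$$v_x(\theta)=E_w[\psi(w)\mid\theta(x,w)=\theta],\qquad f(\theta,a)=E_x[v_x(\theta)\cdot\Phi(x,a)].$$

Our first lemma is a vector form of Sherstov's pattern matrix calculation [13].

**Lemma 1.** *There are vector-valued polynomials $p_x$ of degree at most $k$ such that, for every $\theta\in\Theta$, $E_x\|v_x(\theta)-p_x(\theta)\|\le\eta_0$ and $\|p_x(\theta)\|\le\kappa^{O(k)}$.*

*Proof.* Index the $2TN$ bits by $l$. Describe $w_l$ by its position $\iota_l\in[q]$ and sign $\epsilon_l$, and expand $\psi(w)=\sum_A\hat\psi_\iota(A)\prod_{l\in A}\epsilon_l$. For each $\iota$, Parseval's identity gives $\sum_A\|\hat\psi_\iota(A)\|^2=1$. Given $x$ and $u$, the positions are uniform and $\epsilon_l=u_lx_{l,\iota_l}$. Hence

$$E[\psi\mid x,u]=\sum_A\sum_{\iota_A}q^{-|A|}\,E[\hat\psi_\iota(A)\mid\iota_A]\prod_{l\in A}u_lx_{l,\iota_l}.$$

Distinct pairs $(A,\iota_A)$ give orthonormal functions of $x$. The sum of the terms with $|A|>k$ therefore has mean squared norm at most $\sum_{|A|>k}q^{-|A|}E\|\hat\psi_\iota(A)\|^2\le q^{-k}$. The remaining terms sum to a vector of norm at most $(2TN+1)^k$.

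Now average over all $u$ that produce $\theta$. Both bounds survive by convexity. By symmetrization within each group of $2T$ bits [14], the remaining terms become a polynomial of degree at most $k$ in $\theta$. □

Call $g$ *smooth* if $g(\theta)=E_x[v_x(\theta)\cdot\varphi(x)]$ for some $\varphi$ with $\|\varphi\|\le1$. A smooth function satisfies $|g|\le1$, and on $\Theta$ it is within $\eta_0$ of a polynomial of degree at most $k$.

**Lemma 2.** *Let $g$ be smooth, and draw $\theta$ from a mixture of uniform distributions on translates of $\{0,\dots,r\}^N$ inside $\Theta$. Then $\max_\Theta|g|\le\Gamma(E|g|+2\eta_0)$.*

*Proof.* It suffices to treat one translate. The orthonormal polynomial of degree $i\ge1$ for the uniform distribution on $\{0,\dots,r\}$ is bounded by $\sqrt{r+1}$ there. Lagrange interpolation at $0,\dots,i$ bounds it by $\sqrt{r+1}\,(4T)^i/i!\le T^{2i}$ across the whole side of the box.

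Expand a polynomial $p$ of degree at most $k$ in products of these polynomials. There are at most $(N+1)^k$ terms. Each basis function is bounded by $T^{2k}$ and each coefficient by $T^{2k}E|p|$. Thus $\max_\Theta|p|\le\Gamma E|p|$. Apply this to the polynomial approximating $g$. □

We also need two distributions of penalties that low-degree polynomials cannot distinguish, one always positive and the other usually zero. The use of squares as nodes is borrowed from dual polynomials for OR [15].

**Lemma 3.** *There is a signed measure $\lambda$ on $\{1,\dots,\kappa\}$ with $\|\lambda\|_1\le2$ such that $\sum_t\lambda(t)p(t)=p(0)$ whenever $\deg p\le r$. There are also distributions $P_0,P_1$ on $\{0,\dots,\kappa\}$ with the same first $r$ moments, $P_1(0)=0$, and $P_0(0)\ge1-1/(2r)$.*

*Proof.* Let $A=14r$. If $\deg\tilde p<r$, the finite difference $\sum_{i=-r}^r(-1)^i\binom{2r}{r+i}\tilde p(Ai^2)$ vanishes. So $\tilde p(0)=\sum_{i=1}^rc_i\tilde p(Ai^2)$ for fixed coefficients with $|c_i|\le2$. Taking $\tilde p(t)=(p(t)-p(1))/(t-1)$ gives

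$$p(0)=p(1)-\sum_{i=1}^r\frac{c_i}{Ai^2-1}\big(p(Ai^2)-p(1)\big).$$

This defines $\lambda$. Its total mass is 1, and its negative part $\lambda^-$ has mass at most $7/A=1/(2r)$. Take $P_1=\lambda^+/\|\lambda^+\|_1$. Take $P_0$ to be $\lambda^-$ plus a unit mass at 0, with the same normalization. □

### 4.2 Probes

A *row* is an affine function $\sigma$ on $\mathbb R^n$ whose $n+1$ coefficients are integers in $[-\kappa,\kappa]$. It is *valid* if it is nonnegative on $Y$. Let $S$ be the matrix $S(\sigma,y)=\sigma(y)$ over all rows, valid or not. Its entries have magnitude less than $\kappa^2$. Fix for now an arbitrary distribution $\mu$ on pairs $(\sigma,y)$.

A *probe* is a pair $(F,y)$ of an affine function and a structure. Its *level* is $F(y)$. For integers $|t|\le L$ we use

- the *ruler* $\rho_t$, with $F=2t$ and structure $y_0$;
- the *test* $(\sigma,y,t)$, with $F=2t-1-2\sigma$ and structure $y$.

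Let $\nu$ be the following distribution on probes: choose $t$ uniformly, then with equal probability take $\rho_t$ or a test with $(\sigma,y)\sim\mu$. Each ruler has probability $1/J$, as does the set of tests with a given $t$.

To *load* a probe into a slot, set that slot's potentials so that each structure $z$ in it scores

$$\kappa\Big[F(z)-10L\Big(\pi_0+\sum_{e=1}^n\pi_e|z_e-y_e|\Big)\Big]+\xi_0+\sum_{e=1}^n\xi_ez_e. \tag{3}$$

Here $\pi_1,\dots,\pi_n\sim P_1$ and the noise terms $\xi_e$ are uniform on $\{0,\dots,r\}$, all independently. The probe is *active* if $\pi_0=0$. It is a *decoy* if $\pi_0\sim|\lambda|/\|\lambda\|_1$. On binary vectors, (3) is affine with integer coefficients of magnitude at most $\kappa^9$.

An *experiment* loads at most three active probes and fills every other slot with an independent decoy drawn from $\nu$. Because of the noise, Lemma 2 applies to every experiment. We have $|F|\le3L$ on $Y$, and the noise contributes less than $\kappa$ to any score. So if one active probe has strictly the highest level, its labeling always wins.

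The next lemma says that activating one more probe barely changes the mean of a smooth function.

**Lemma 4.** *Let $g$ be smooth, and fix at most two active probes and their slots. Write $E[g\mid\zeta]$ for the mean of $g$ when $\zeta$ is also active, in a uniformly random remaining slot. Then*

$$E_{\zeta\sim\nu}\big|E[g\mid\zeta]-Eg\big|\le\delta E|g|+4\eta_0 .$$

*Proof.* Let $\chi(\zeta)$ be the sign of $E[g\mid\zeta]-Eg$. In the original experiment, let $Z$ be the average over the decoy slots of $\chi(\zeta)\,\|\lambda\|_1\operatorname{sign}\lambda(\pi_0)$, where $\zeta$ and $\pi_0$ belong to that slot. The summands are independent, lie in $[-2,2]$, and have mean $E\chi$.

By Lemma 3, weighting a polynomial of degree at most $k$ by $\|\lambda\|_1\operatorname{sign}\lambda(\pi_0)$ has the same effect on its mean as setting $\pi_0=0$. Hence $E[gZ]$ is within $3\eta_0$ of $E_\zeta\big[\chi(\zeta)E[g\mid\zeta]\big]$. By Hoeffding's inequality, the quantity to be bounded is at most

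$$E[g(Z-EZ)]+3\eta_0\le\delta E|g|+6e^{-\delta^2(m-2)/8}+3\eta_0 .$$

Since $\delta^2m=\kappa^2$, the middle term is at most $\eta_0$. □

For probes $\alpha$ and $\beta$, activate them in uniformly random distinct slots, and let $H(\alpha,\beta)$ be the mean of

$$f(\theta,\text{labeling of }\alpha)-f(\theta,\text{labeling of }\beta).$$

Define $H(\alpha,\beta\mid\zeta)$ in the same way, with $\zeta$ active in a third random slot. Both are antisymmetric in $\alpha$ and $\beta$. Moreover

$$H(\alpha,\beta\mid\zeta)+H(\beta,\zeta\mid\alpha)=H(\alpha,\zeta\mid\beta), \tag{4}$$

because all three terms refer to the same experiment.

### 4.3 Normalization

**Lemma 5.** *We can replace $\Phi$, $Q_x$ and $\psi$ so that $Q_x$ still has size at most $s$ and contains every $\Phi(x,a)$, $\|\psi\|=1$, $\|\Phi\|\le1/4$, and:*

*(i) if $a$ wins at $\theta$, then $f(\theta,a)\ge f(\theta,b)-\eta$ for all $b$;*

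*(ii) if $b_j$ wins at $\theta$ and $j'\ne j$, then $v_x(\theta)\cdot\big(2\Phi(x,b_j)-\Phi(x,b_{j'})-z\big)\ge0$ for all $x$ and $z\in Q_x$;*

*(iii) $H(\rho_0,\rho_{-1})\ge\kappa^{-350k}$ for every $\mu$.*

*Proof.* In the margin case, divide $\Phi$ and $Q_x$ by 4. All three statements follow by averaging (1) and the margin condition over $w$.

In the dimension case we combine Forster's theorem with polynomial extrapolation, as is done for sign-rank in [17]. The theorem [16] states that any finite set of at least $d$ vectors in $\mathbb R^d$, every $d$ of them independent, can be mapped by an invertible linear transformation and rescaled to unit vectors with second moment matrix $I/d$.

Condition (1) is open in $v$, so we may choose the $\psi(w)$ in general position. Apply the theorem, and apply the inverse transpose to $\Phi$ and $Q_x$. Then translate and scale each input's features and relaxation so that

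$$\Phi(x,b_1)=0,\qquad\max_j\|\Phi(x,b_j)\|=1 .$$

The scaling is possible because, for each $x$, the labeling $b_1$ wins for some $w$. These operations preserve (1) and size.

For a unit vector $\varphi$ we now have $E_w|\psi\cdot\varphi|\ge E_w(\psi\cdot\varphi)^2\ge1/D$. By (2) and Hoeffding's inequality, for each $x$ the labeling $b_1$ wins except with probability at most $Ne^{-T/4}\le1/(4D)$. When it wins, $\psi\cdot\Phi(x,a)\le0$. Therefore

$$E_w[-\psi(w)\cdot\Phi(x,a)]\ge\|\Phi(x,a)\|/(2D)\qquad\text{for all }x,a. \tag{5}$$

*Rulers have different scores.* By (5), some smooth function $g=f(\cdot,b_1)-f(\cdot,b_j)$ has $\max|g|\ge1/(2Dm)$. With $\rho_0$ active in slot 1 and $\rho_{-1}$ in slot $j$, we have $g\ge0$, so Lemma 2 gives $Eg\ge1/(4Dm\Gamma)$. All other placements contribute nonnegatively. Thus $H(\rho_0,\rho_{-1})\ge1/(4Dm^3\Gamma)$.

*Long feature vectors are rare.* Let $\Lambda=8D\Gamma$. Fix $a=(j,y)$ other than $b_1$, and let $\mathcal B=\{x:\|\Phi(x,a)\|>\Lambda\}$. Let $g$ be the smooth function given by $\varphi(x)=\Phi(x,a)/\|\Phi(x,a)\|$ on $\mathcal B$ and $\varphi=0$ elsewhere. By (5), $\max|g|\ge\Pr[\mathcal B]/(2D)$.

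Activate the probe $(F,y)$ with $F=0$ in slot $j$. Then $a$ wins, so $g\ge0$. If $\rho_1$ is also active, some $b_{j'}$ wins instead. In that case $\psi\cdot\Phi(x,a)\le\psi\cdot\Phi(x,b_{j'})\le1$, so $g\le\Pr[\mathcal B]/\Lambda$. Since $\nu(\rho_1)=1/J$, Lemma 4 gives $Eg\le2\Pr[\mathcal B]/\Lambda+8J\eta_0$. Lemma 2 now yields

$$\frac{\Pr[\mathcal B]}{2D}\le\frac{\Pr[\mathcal B]}{4D}+10\Gamma J\eta_0,$$

so $\Pr[\mathcal B]\le40D\Gamma J\eta_0\le\eta$.

Finally, replace every $\Phi(x,a)$ of norm above $\Lambda$ by $0\in Q_x$, and divide $\Phi$ and $Q_x$ by $4\Lambda$. No $\Phi(x,b_j)$ is replaced. So (ii) follows from (1), and (iii) holds because $128D^2\Gamma^2m^3\le\kappa^{350k}$. In (i), the replacement affects a set of inputs of probability at most $2\eta$, on which the score difference is at least $-1/2$. □

### 4.4 Averaged scores are nearly linear

For a test $\tau=(\sigma,y,t)$ with $t>-L$, define

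$$G(\sigma,y,t)=H(\rho_t,\tau\mid\rho_{t-1})+H(\rho_t,\rho_{t-1}\mid\tau).$$

**Lemma 6.** *For every $\mu$ there are a number $h\ge\kappa^{-350k}$ and an interval $I$ of integers such that*

$$E_{(\sigma,y)\sim\mu}\Big|\frac1h\sum_{t\in I}G(\sigma,y,t)-\sigma(y)\Big|\le6 .$$

*Proof.* The rulers define a scale, and we locate each test on it.

*Choosing a window.* Let $R'(t)=H(\rho_t,\rho_{t-1})$. By Lemma 5(ii) with $z=\Phi(x,b_j)$, it lies in $[0,1]$. Define $R$ by $R(0)=0$ and $R(t)-R(t-1)=R'(t)$. Put

$$\ell=\kappa^2,\qquad I_i=\{-i\ell,\dots,i\ell\},\qquad h_i=R(i\ell)-R(-i\ell).$$

Then $h_1\ge\kappa^{-350k}$ and $h_i\le2L$. Since $(1+1/\ell)^{\kappa^3/2}>2L\kappa^{350k}$, some $1\le i\le\kappa^3$ satisfies $h_{i+2}\le(1+1/\ell)h_i$. Take $h=h_i$ and $I=I_{i+1}$. On $I_{i+2}$, the function $R$ varies by at most $2h$.

*Removing the third probe.* If $\alpha$ and $\beta$ have different levels, Lemma 5(i) shows that the difference defining $H(\alpha,\beta)$ has constant sign up to $\eta$. Its mean absolute value is thus at most $|H(\alpha,\beta)|+2\eta$. Apply Lemma 4 to each placement of $\alpha$ and $\beta$, and average. As $J\delta\le\Delta$ and $J\eta\le\Delta h$, we obtain

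$$|H(\alpha,\beta\mid\zeta)-H(\alpha,\beta)|\le\Delta\big(|H(\alpha,\beta)|+h\big). \tag{6}$$

This holds for every ruler $\zeta$. For each fixed $t$, it also holds on average over tests $\zeta=(\sigma,y,t)$ with $(\sigma,y)\sim\mu$.

*Comparing rulers.* For distinct $t,u\in I_{i+2}$,

$$H(\rho_t,\rho_u)=R(t)-R(u)+O(L\Delta h). \tag{7}$$

To see this, take $t>u$ and induct on $t-u$, applying (4) and (6) to $\rho_t,\rho_{t-1},\rho_u$. Each step adds error $O(\Delta h)$ provided the previous value has magnitude at most $3h$. That bound persists because there are at most $2L$ steps and $L\Delta=\kappa^{-13}$.

*Locating a test.* Fix $\tau=(\sigma,y,t)$ with $t\in I$. Let $\mathrm{err}(\tau)$ be the sum of $|H(\rho,\rho'\mid\tau)-H(\rho,\rho')|$ over all pairs of distinct rulers indexed by $I_{i+2}$. By (6) and (7), $E_\mu\,\mathrm{err}(\tau)=O(L^2\Delta h)$. Write $\approx$ for equality up to $O(\mathrm{err}(\tau)+L\Delta h)$.

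Put $u=t-\sigma(y)$. Both $u$ and $u-1$ lie in $I_{i+2}$, and $\tau$ has level $2u-1$, strictly between the levels of $\rho_{u-1}$ and $\rho_u$. By (4),

$$H(\rho_u,\tau\mid\rho_{u-1})+H(\tau,\rho_{u-1}\mid\rho_u)\approx R'(u).$$

Lemma 5(i) gives $H(\rho_u,\tau)\ge-\eta$ and $H(\tau,\rho_{u-1})\ge-\eta$. By (6), both terms on the left are therefore at least $-O(\Delta h)$. Using (6) once more, $H(\rho_u,\tau)\approx\vartheta R'(u)$ for some $\vartheta\in[0,1]$ depending on $\tau$. If $t\ne u$, then (4), (6) and (7) give

$$H(\rho_t,\tau\mid\rho_u)=H(\rho_t,\rho_u\mid\tau)+H(\rho_u,\tau\mid\rho_t)\approx R(t)-R(u)+\vartheta R'(u).$$

These quantities are $O(h+\mathrm{err}(\tau))$. So (6) lets us remove $\rho_u$ and insert $\rho_{t-1}$ at no greater cost. Whether or not $t=u$, we conclude that

$$G(\sigma,y,t)\approx R(t)-R(t-\sigma(y))+\vartheta R'(u)+R'(t).$$

*Summing over $t\in I$.* The last two terms each sum to at most $2h$. The first difference telescopes into $|\sigma(y)|$ increments of $R$, taken with the sign of $\sigma(y)$. Each increment is over an interval that contains $I_i$ and lies in $I_{i+2}$, so it is between $h$ and $(1+1/\ell)h$. Their signed sum is thus within $h$ of $\sigma(y)h$. The expected total error is at most $5h+O(L^3\Delta h)\le6h$. □

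### 4.5 Extracting a relaxation

*Proof of Theorem 1(a).* We first approximate $S$ by a matrix whose valid rows have small rank, and then remove the error exactly.

*Step 1: potentials that do not depend on $y$.* In the experiment defining $G(\sigma,y,t)$, suppose $\rho_t$, $\rho_{t-1}$ and the test occupy slots $j$, $j'$ and $j''$. Then $G$ averages the smooth function

$$2f(\cdot,b_j)-f(\cdot,b_{j'})-f(\cdot,(j'',y)).$$

By Lemma 3, drawing the test's penalties $\pi_1,\dots,\pi_n$ from $P_0$ instead of $P_1$ changes $G$ by at most $2\eta_0$.

Next, draw $2n$ independent values from $P_0$, and replace the test's sum $\sum_e\pi_e|z_e-y_e|$ in (3) by

$$\mathrm{pen}(z)=\sum_e\big(\pi_{e0}z_e+\pi_{e1}(1-z_e)\big).$$

The event $\mathrm{pen}(y)=0$ has probability $P_0(0)^n\ge1/2$, whatever $y$ is. Conditioned on it, $\mathrm{pen}$ is distributed as $\sum_e\pi_e|z_e-y_e|$ with independent $\pi_e\sim P_0$.

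A *configuration* $\omega$ records $t$, the three slots, the potentials outside the test slot, and the test's noise and function $\mathrm{pen}$. Let $\Omega$ be the finite set of configurations that can arise for some $\mu$. A configuration and a row determine potentials $\theta(\sigma,\omega)\in\Theta$, which are affine in the coefficients of $\sigma$. Define

$$\varphi_{\omega x}(y)=\mathbb 1[\mathrm{pen}(y)=0]\,\big(2\Phi(x,b_j)-\Phi(x,b_{j'})-\Phi(x,(j'',y))\big),$$

$$M_{\omega x}(\sigma,y)=v_x(\theta(\sigma,\omega))\cdot\varphi_{\omega x}(y).$$

The entries of $M_{\omega x}$ lie in $[-1,1]$. If $\sigma$ is valid, the bracket in (3) is at most $2t-1$ throughout the test slot, so $b_j$ wins. By Lemma 5(ii) and Claim 1, the valid rows of $M_{\omega x}$ form a nonnegative matrix of rank at most $s+1$.

*Step 2: a uniform approximation.* For a nonnegative measure $W$ on $\Omega$, let $M_W=\sum_\omega W(\omega)E_xM_{\omega x}$. Given $\mu$, add up the distributions of $\omega$ over $t\in I$ and divide by $hP_0(0)^n$. By Lemma 6 and Step 1, the resulting $W$ has mass at most $B=\kappa^{360k}$ and satisfies $E_\mu|M_W-S|\le7$.

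This expectation is convex in $W$ and linear in $\mu$, and both range over compact convex sets. The minimax theorem therefore gives a single $W$ of mass $B'\le B$ with $|M_W-S|\le7$ in every entry.

Draw $Z$ independent pairs $(\omega,x)$, with $\omega\sim W/B'$ and $x$ uniform, and set $\hat M=(B'/Z)\sum M_{\omega x}$. There are at most $e^\kappa$ entries. By Lemma 1, Hoeffding's inequality and a union bound, some sample of size $Z=\kappa^{O(k)}$ satisfies, for all $\sigma$ and $y$,

$$|\hat M(\sigma,y)-\sigma(y)|\le8,\qquad\frac1Z\sum\big\|(v_x-p_x)(\theta(\sigma,\omega))\big\|\le2\eta_0. \tag{8}$$

Write $\hat M=S+E_1+E_2$, where

$$E_2(\sigma,y)=\frac{B'}Z\sum(v_x-p_x)(\theta(\sigma,\omega))\cdot\varphi_{\omega x}(y).$$

Then $|E_2|\le1$ and $|E_1|\le9$. For each $y$, the function $E_1(\cdot,y)$ is a polynomial of degree at most $k$ in the coefficients of $\sigma$.

*Step 3: the error $E_2$.* For one sample, the vectors $\varphi=\varphi_{\omega x}(y)$ lie in the direction space of $Q_x$, which has dimension at most $s^2$. Work in an orthonormal basis of that space, and let $c$ be the projection of $(v_x-p_x)(\theta(\sigma,\omega))$ onto it. Then $\|c\|_1\le s\|c\|_2$, and

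$$\|c\|_1-c\cdot\varphi=\sum_i\big(c_i^+(1-\varphi_i)+c_i^-(1+\varphi_i)\big)$$

has nonnegative rank at most $2s^2$. By (8), $(B'/Z)\sum\|c\|_1\le2Bs\eta_0\le1$ in every row. Hence $1-E_2$ has nonnegative rank at most $2s^2Z+1$.

*Step 4: the error $E_1$.* Fix $y$, and let $A$ be the maximum of $|E_1(\cdot,y)|$ on the real box $[-\kappa,\kappa]^{n+1}$. Markov's inequality for polynomials bounds each first partial derivative by $Ak^2/\kappa$. Rounding to the integer grid gives $A\le9+(n+1)Ak^2/\kappa$, so $A\le18$. Iterating Markov's inequality, the coefficient $c_{\mathbf i}(y)$ of the monomial $\sigma^{\mathbf i}$ has magnitude at most $18(k^2/\kappa)^{|\mathbf i|}/\mathbf i!$.

Now keep only the *small* rows, whose coefficients have magnitude at most $r^4$. Since $k^2r^4/\kappa\le r^{-2}$, on these rows

$$c_{\mathbf i}(y)\,\sigma^{\mathbf i}=C_{\mathbf i}\,a(\sigma)\,b(y),\qquad C_{\mathbf i}=18\,r^{-2|\mathbf i|}/\mathbf i!,$$

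for some functions $a,b$ with values in $[-1,1]$. The matrix

$$1-ab=\tfrac12(1-a)(1+b)+\tfrac12(1+a)(1-b)$$

has nonnegative rank at most 2. Also $\sum_{\mathbf i}C_{\mathbf i}\le18e^{(n+1)/r^2}\le19$. Hence, on the small rows, $19-E_1$ has nonnegative rank at most $2(n+2)^k+1$.

*Step 5: the relaxation.* On the small valid rows, the exact identity

$$S+20=\hat M+(19-E_1)+(1-E_2)$$

gives a factorization $\sigma(y)+20=\langle A_\sigma,B_y\rangle$ through a cone of size $\kappa^{O(k)}$. Let $K$ be the set of $z\in[0,1]^n$ for which some $X$ in the cone, of trace at most $\max_y\operatorname{tr}B_y$, satisfies $\sigma(z)+20=\langle A_\sigma,X\rangle$ for all these rows. (For a vector, trace means the sum of its entries.) Then $K$ is compact, contains $Y$, and has size $\kappa^{O(k)}$.

For $c\in\{-r,\dots,r\}^n$, the row $\sigma(z)=r^2(\max_{y\in Y}c\cdot y-c\cdot z)$ is small and valid, so it is at least $-20$ on $K$. Since $20/r^2\le1/r$, the set $K$ is $r$-accurate. □

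### 4.6 Discussion

Our models require the input and the labeling to determine the feature vector. The perceptron update needs the same property, and the theorem fails without it.

Suppose $h_w(x)$ is computed by a circuit of polynomial size, as it is in Section 5.1. Hard-wire $x$, give each wire a variable in $[0,1]$, and constrain each gate to the convex hull of its truth table. Put weight $\pm1$ on each input wire according to the corresponding bit of $w$. The unique optimum of this LP is the circuit's computation, and its output wires spell $h_w(x)$. This standard construction (see [18]) shows that latent variables, or unrestricted decoding of the relaxed optimum, can restore expressivity. The guarantees of [1] do not apply to it, since the training label no longer identifies the point that should be optimal.

## 5 Lower bounds for relaxed inference

Theorem 1 converts lower bounds on approximate relaxations into bounds that hold for all features. In both results below, the numbers of output variables and original features are polynomial in $d$, and exact inference separates every problem with margin $d^{-O(1)}$.

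### 5.1 Matchings

Let $Y$ be the set of perfect matchings of the complete graph on $d$ vertices, with $d$ even, and let $r=d^2$. The task in $\mathcal F_r(Y)$ is to choose one of $m$ weighted graphs and a perfect matching in it. Exact inference takes $m$ maximum-weight matching computations. The perceptron [2] therefore learns every problem in the family with polynomially many mistakes and polynomial time per example.

**Theorem 2.** *If a $D$-bounded model of LP size $s$ nearly separates this family, then $sD\ge2^{\Omega(d)}$.*

*Proof.* For an odd vertex set $U$, let $\mathrm{cut}_U(z)$ be the total value of $z$ on edges leaving $U$. Building on Rothvoß [19], it is known that for some constant $\beta\in(0,1)$ the matrix $\mathrm{cut}_U(y)-1+\beta$, indexed by odd sets and perfect matchings, has nonnegative rank $2^{\Omega(d)}$ ([12]; [20, Theorem 3.3]).

On an $r$-accurate set we have $\mathrm{cut}_U\ge1-1/r\ge1-\beta$ for large $d$. Claim 1 gives $\mathrm{xc}_r(Y)\ge2^{\Omega(d)}$, and Theorem 1(a) applies. □

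A recent preprint [21] shows that the same matrix has psd rank $2^{\Omega(d)}$ for every fixed $\beta\in(0,1)$. Given that result, the same proof extends Theorem 2 to SDP size.

### 5.2 Pairwise Markov random fields

**Theorem 3.** *For each $d$ there is a family of problems defined by MAP inference in a log-linear binary pairwise Markov random field, with $d^{O(1)}$ nodes and features and margin $d^{-O(1)}$, such that every $D$-bounded model of SDP size $s$ that nearly separates it has $sD\ge2^{\Omega(d^{1/7})}$.*

*Proof.* Let $Y=\{(u_eu_{e'})_{e\le e'}:u\in\{0,1\}^d\}$ and $r=d^2$.

We first realize $\mathcal F_r(Y)$ as a random field. Give slot $j$ a binary selector node $\mathrm{sel}_j$ and binary nodes $u_{j1},\dots,u_{jd}$. The score $\theta\cdot a$ is then a sum of node and edge terms. Add the pairwise term

$$-4NT\Big[\Big(\sum_j\mathrm{sel}_j-1\Big)^2+\sum_{j,e}u_{je}(1-\mathrm{sel}_j)\Big].$$

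It vanishes exactly on the labelings of Section 3.2, and it prevents any other assignment from being optimal. A model that nearly separates the resulting family thus restricts to one that nearly separates $\mathcal F_r(Y)$.

To bound $\mathrm{xc}_r(Y)$ we use two results of Lee, Raghavendra and Steurer [22, Theorems 3.8 and 5.3]. A degree-$p$ pseudo-density on $\{0,1\}^p$ is a function $\mathcal D$ of mean 1 that has nonnegative correlation with the square of every polynomial of degree at most $p/2$. Their results are as follows.

- If $g:\{0,1\}^p\to[0,1]$ satisfies $E[\mathcal Dg]<-\epsilon$ with $0<\epsilon\le1$, and $d\ge2p$, then the matrix $g(u_U)$, indexed by $p$-subsets $U\subseteq[d]$ and $u\in\{0,1\}^d$, has psd rank at least
$$\Big(\frac{c\,\epsilon\,d}{p^3\|\mathcal D\|_\infty\log d}\Big)^{p/4}\Big(\frac\epsilon{\|\mathcal D\|_\infty}\Big)^{3/2}\sqrt{Eg},$$
where $c>0$ is an absolute constant.
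- For odd $p\ge3$, some degree-$p$ pseudo-density has $\|\mathcal D\|_\infty\le p^{3/2}$ and $E[\mathcal D\cdot(\sum_eu_e-p/2)^2]=0$.

Take $g=p^{-2}\big((\sum_eu_e-p/2)^2-1/8\big)$, $\epsilon=1/(9p^2)$, and odd $p=\Theta(d^{1/7})$. The resulting rank is at least $2^{\Omega(p)}$.

The function $(\sum_{e\in U}u_e-p/2)^2-1/4$ is affine in $y$ and nonnegative on $Y$, and its linear coefficients are integers of magnitude at most $r$. After adding $1/8$, it is nonnegative on every $r$-accurate set and equals $p^2g(u_U)$ on $Y$. Claim 1 and Theorem 1(a) complete the proof. □

## 6 Related work

Kulesza and Pereira [1] showed the loss of expressivity for one relaxation and one feature map. Finley and Joachims [4] compared relaxations with other approximations during training. Martins et al. [5] gave sufficient conditions for algorithmic separability, and Meshi et al. [6] explained why relaxed training promotes tightness and why tightness generalizes. These analyses take the features as given. Liang et al. [7] studied trading structure for features by training independent classifiers to imitate a structured model. Theorem 1 limits that trade for all LP and SDP relaxations.

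Two kinds of lower bound are closest to ours. Dimension and margin bounds [23, 16, 13, 17] allow arbitrary features, but concern binary prediction, where there is no inference problem. Extension complexity bounds [8, 9, 11, 19, 22], including recent exponential bounds for SDPs [21, 25, 26], allow arbitrary relaxations. However, even the encoding-independent formulation of Braun et al. [24] requires each solution to keep its objective value. We require only that the optimal solution stay optimal. By Section 3.1, no bound on size alone is then possible, so size and features must be bounded together.

Section 4.4 resembles Roberts' theorem in mechanism design [27], where constraints on the selected outcome force affine scores. The idea of hiding an instance in a random location on which a simple function cannot depend appears in [28, 22].

## 7 Conclusion

For the problem of selecting a candidate and a structure from $Y$, polynomially many features and a polynomial relaxation can nearly separate our family exactly when $Y$ already has polynomial-size accurate relaxations. In that case the original features suffice. The loss of expressivity found in [1] can therefore persist under every fixed feature map of polynomial dimension and every kernel of inverse-polynomial margin, even when exact inference is easy.

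Several questions remain. Our exponents are far from sharp. We do not bound the error rate of a model that is allowed to mislabel a constant fraction of inputs. Finally, the proof uses the choice among slots. A Markov random field absorbs that choice, but we have not shown that a single matching problem does, so the case of perfect matchings alone is open.

## References

[1] A. Kulesza and F. Pereira. Structured learning with approximate inference. In *NIPS*, 2007.

[2] M. Collins. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. In *EMNLP*, 2002.

[3] B. Taskar, V. Chatalbashev, and D. Koller. Learning associative Markov networks. In *ICML*, 2004.

[4] T. Finley and T. Joachims. Training structural SVMs when exact inference is intractable. In *ICML*, 2008.

[5] A. Martins, N. Smith, and E. Xing. Polyhedral outer approximations with application to natural language parsing. In *ICML*, 2009.

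[6] O. Meshi, M. Mahdavi, A. Weller, and D. Sontag. Train and test tightness of LP relaxations in structured prediction. In *ICML*, 2016.

[7] P. Liang, H. Daumé III, and D. Klein. Structure compilation: Trading structure for features. In *ICML*, 2008.

[8] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43(3), 1991.

[9] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62(2), 2015.

[10] J. Gouveia, P. Parrilo, and R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38(2), 2013.

[11] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.*, 40(3), 2015.

[12] G. Braun and S. Pokutta. The matching polytope does not admit fully-polynomial size relaxation schemes. In *SODA*, 2015.

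[13] A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 40(6), 2011.

[14] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[15] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[16] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65(4), 2002.

[17] A. Razborov and A. Sherstov. The sign-rank of AC⁰. *SIAM J. Comput.*, 39(5), 2010.

[18] D. Avis, D. Bremner, H. R. Tiwary, and O. Watanabe. Polynomial size linear programs for problems in P. *Discrete Appl. Math.*, 265, 2019.

[19] T. Rothvoß. The matching polytope has exponential extension complexity. *J. ACM*, 64(6), 2017.

[20] M. Sinha. Lower bounds for approximating the matching polytope. In *SODA*, 2018. arXiv:1711.10145.

[21] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

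[22] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015. arXiv:1411.6317.

[23] S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 3, 2002.

[24] G. Braun, S. Pokutta, and D. Zink. Inapproximability of combinatorial problems via small LPs and SDPs. In *STOC*, 2015.

[25] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[26] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[27] K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*. North-Holland, 1979.

[28] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. In *FOCS*, 2013.

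[29] E. Balas. Disjunctive programming. *Annals of Discrete Mathematics*, 5, 1979.
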